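# The exact reproduction of nonexpansive iterations by a single split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every iteration $x_n=T_nx_{n-1}$ of nonexpansive mappings in a Hilbert space $H$, started in a bounded set, can be read off from the CQ algorithm of one split feasibility problem in $H^4\times\mathbb R^3$. For suitable times $k_n$, the point $x_n$ is exactly the first coordinate of the $k_n$-th CQ iterate, for all $n$ and all these starting points at once. For iterations with bounded orbits we determine the loss of speed: times $k_n$ with gaps of at least five serve for all such iterations if and only if $\sum(\sqrt{k_n}-\sqrt{k_{n-1}})^{-1}<\infty$. For $k_n=5\lfloor n^p\rfloor$ this means $p>4$. The necessity rests on a new and sharp estimate for pairs of CQ orbits. In general the feasibility problem has to be inconsistent, but for the iterates of one contraction it can be taken consistent, with $k_n=n$. We apply the results to the intermixed iteration for the general split variational inequality problem.

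*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25.

*Key words and phrases.* Split feasibility problem, CQ algorithm, alternating projections, intermixed iteration, nonexpansive mapping.

## 1. Introduction

All Hilbert spaces in this paper are real. The sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, $P_C$ and $P_Q$ are the metric projections onto them, and $A,B:H_1\to H_2$ are bounded linear operators.

The *split feasibility problem* (SFP) of Censor and Elfving [7] asks for a point $x\in C$ with $Ax\in Q$. It is *consistent* if such a point exists. Byrne's CQ algorithm [6] iterates the *CQ operator*

$$G=P_C\big(I-aA^*(I-P_Q)A\big),\qquad 0<a\|A\|^2<2. \tag{1.1}$$

This is the projected gradient method for the convex function

$$h(x)=\tfrac12\|(I-P_Q)Ax\|^2. \tag{1.2}$$

Censor, Gibali and Reich [8] replaced the two sets by solution sets of variational inequalities. Saechou and Kangtunyakarn [12] then posed the *general split variational inequality problem*, whose solution set is

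$$\Phi=\{x\in VI(C,A_C):Ax,Bx\in VI(Q,A_Q)\}.$$

Here $VI(C,A_C)$ consists of the $x\in C$ with $\langle A_Cx,y-x\rangle\ge0$ for all $y\in C$. The mappings $A_C$ and $A_Q$ are $\alpha_C$- and $\alpha_Q$-inverse strongly monotone. We take them to be defined on all of $H_1$ and $H_2$, as the formulas below require. The method of [12] is a form of the intermixed algorithm of Yao, Kang and Li [16].

**Algorithm 1.** Let $\lambda_C\in(0,2\alpha_C)$, $\lambda_Q\in(0,2\alpha_Q)$ and $0<a\max\{\|A\|^2,\|B\|^2\}<1$. Put

$$M=\tfrac12A^*(I-P_Q(I-\lambda_QA_Q))A+\tfrac12B^*(I-P_Q(I-\lambda_QA_Q))B$$

and $T=P_C(I-\lambda_CA_C)(I-aM)$. Given contractions $f,g$ of $H_1$, numbers $\alpha_n,\beta_n\in(0,1)$ and $x_1,y_1\in C$, set

$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(\beta_nf(y_n)+(1-\beta_n)Tx_n),\\ y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_C(\beta_ng(x_n)+(1-\beta_n)Ty_n).\end{cases}$$

When $\Phi\ne\emptyset$, strong convergence is proved in [12, Theorem 3.2] under conditions on the parameters. Section 4 of [12] goes on to treat $M$ as the gradient of a residual function like (1.2). In general, however, $M$ is not a gradient (Example 5.1). This raises a question about the whole passage from feasibility problems to variational inequalities and fixed point problems. Can the more general iterations do anything that the CQ algorithm of one fixed SFP cannot do in a larger space? If they cannot, how many CQ steps does it take to match them?

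**Definition 1.1.**

(i) A *nonexpansive iteration* in $H$ consists of a set $\Omega\subset H$, mappings $T_n:\Omega\to\Omega$ with Lipschitz constants $L_n\in[0,1]$, and a nonempty bounded set $D\subset\Omega$ of starting points. For $x\in D$ we write $u_0(x)=x$ and $u_n(x)=T_nu_{n-1}(x)$. The iteration is *bounded* if $\sup_{n,x}\|u_n(x)\|<\infty$.

(ii) A *schedule* is a sequence of integers $0=k_0<k_1<\cdots$. Its *gaps* are $N_n=k_n-k_{n-1}$, and we put

$$\ell_n=\sqrt{k_n}-\sqrt{k_{n-1}}.$$

(iii) A CQ operator $G$ on a Hilbert space $X$ *reproduces* the iteration along $\{k_n\}$ if there are a mapping $J:D\to X$ and a bounded linear operator $\Pi:X\to H$ such that

$$\Pi G^{k_n}Jx=u_n(x)\qquad\text{for all }x\in D,\ n\ge0.$$

(iv) The reproduction is in *standard form* if $X=H\times X'$, $\Pi$ is the first coordinate, $J$ is the restriction of a continuous affine mapping, and

$$G=G_K:=\iota^*P_K\iota,$$

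where $\iota w=(w,0)$ and $K\subset X\times\mathbb R$ is nonempty, closed and convex.

The operator $G_K$ is (1.1) with $C=X$, $Q=K$, $A=\iota$ and $a=1$. Iterating it is the method of alternating projections between $K$ and the hyperplane $X\times\{0\}$.

Several earlier results are related. Azagra, Le Gruyer and Mudarra [2] represent one Lipschitz mapping as a partial gradient of a function on a product space. Goujon [9] and Murari, Furuya and Schönlieb [11] approximate one nonexpansive mapping on a compact Euclidean set by compositions of elementary layers. These layers vary from step to step, and their number and dimension are unrestricted. For a fixed operator, Hundal [10] made alternating projections between a hyperplane and a cone follow one particular curve, and Bolte and Pauwels [5] built planar counterexamples from prescribed sublevel sets. We know of no earlier theorem that prescribes all orbits of an arbitrary nonexpansive iteration for all time, or that determines the possible speed.

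We show that every nonexpansive iteration is reproduced in standard form along some schedule (Theorem 3.2). For schedules with gaps of at least five, we obtain two exact criteria.

- All bounded nonexpansive iterations can be reproduced if and only if $\sum1/\ell_n<\infty$ (Theorem 3.3).
- All bounded iterations with $\sup_nL_n<1$ can be reproduced if and only if $\sum1/\ell_n^2<\infty$ (Theorem 3.4).

The necessity holds for every CQ operator in every Hilbert space. The SFP cannot in general be consistent (Remark 3.1). For a single contraction it can, with no loss of speed (Theorem 3.5), which gives a nonlinear analogue of the power dilation of Sz.-Nagy [13]. These are structure theorems: the set $K$ is built from the orbits, so they do not provide a numerical method. Sections 4 and 5 contain applications and examples.

## 2. Preliminaries

This section collects the tools for constructing $K$.

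**Lemma 2.1.** *(See [3].) Let $K$ be nonempty, closed and convex, and let $u\in K$. Then $u=P_Kz$ if and only if $\langle u-z,v-u\rangle\ge0$ for all $v\in K$. The function (1.2) is convex and differentiable, $\nabla h=A^*(I-P_Q)A$, and*

$$\|\nabla h(x)-\nabla h(y)\|^2\le\|A\|^2\langle\nabla h(x)-\nabla h(y),x-y\rangle .$$

**Lemma 2.2.** *Let $R,\varrho,\varepsilon>0$.*

*(i) If $R^2=\varrho^2(1+1/\varepsilon)$, then $v\mapsto(R^2-\|v\|^2)^{1/2}$ is $\sqrt\varepsilon$-Lipschitz on the ball $\|v\|\le\varrho$.*

*(ii) The point $\psi_R(v)=R(v,R)/\|(v,R)\|$ is the projection of $(v,R)$ onto the ball of radius $R$ about $0$. If $\|v\|,\|v'\|\le R$, then $\|\psi_R(v)-\psi_R(v')\|\ge\frac12\|v-v'\|$.*

*Proof.* In (i), the gradient has norm at most $\varrho/(R^2-\varrho^2)^{1/2}=\sqrt\varepsilon$.

The first claim of (ii) holds because $\|(v,R)\|\ge R$. Let $\vartheta$ be the angle between $(v,R)$ and $(v',R)$. The triangle formed by these points and $0$ has area at least $R\|v-v'\|/2$ and at most $R^2\sin\vartheta$. The distance between $\psi_R(v)$ and $\psi_R(v')$ is at least $R\sin\vartheta$. □

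Let $D$ be a nonempty set and $E$ a Hilbert space. For mappings $z_k:D\to E$ and points $x,y\in D$, put $\Delta z_k=z_k-z_{k-1}$ and

$$S_k=\langle\Delta z_k(x),z_k(y)-z_k(x)\rangle,\qquad \rho_k=\|\Delta z_k(x)-\Delta z_k(y)\|^2.$$

For a mapping $b$ on $D$ we abbreviate $[b]=\|b(x)-b(y)\|$. Inequalities involving these symbols are meant for all $x,y\in D$.

The next lemma uses the convex hull interpolation familiar from performance estimation [14].

**Lemma 2.3.** *Let $z_k:D\to E$ for $k\ge0$, and let $t_k,r_k\in\mathbb R$ for $k\ge1$. For $k\ge1$ and $p\ge2$ put*

$$\Gamma_{k,p}=\langle\Delta z_k(x),\Delta z_p(y)\rangle+t_kt_p-r_k(r_{p-1}-r_p).$$

*Suppose that, for all $x,y\in D$,*

$$\Gamma_{k,p}\le0\quad(2\le p\le k),\qquad S_k+\sum_{p=k+1}^l\Gamma_{k,p}\ge0\quad(1\le k\le l). \tag{2.1}$$

*Let $w_k=(z_k,t_1+\dots+t_k)$, with $w_0=(z_0,0)$. Let $K$ be the closed convex hull of the points $(w_l(y),r_l)$, where $l\ge1$ and $y\in D$. Then $G_Kw_{k-1}(x)=w_k(x)$ for all $k\ge1$ and $x\in D$.*

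*Proof.* The inner product

$$\big\langle(w_k(x),r_k)-(w_{k-1}(x),0),\ (w_l(y),r_l)-(w_k(x),r_k)\big\rangle$$

equals $S_k+\sum_{p=k+1}^l\Gamma_{k,p}$ if $l\ge k$, and $S_k-\sum_{p=l+1}^k\Gamma_{k,p}$ if $l<k$. Both are nonnegative by (2.1). The inequality passes to the closed convex hull, so Lemma 2.1 gives $P_K(w_{k-1}(x),0)=(w_k(x),r_k)$. □

The main tool is the following criterion for the existence of $t_k$ and $r_k$.

**Lemma 2.4.** *Let $z_k:D\to E$, $k\ge0$, be such that $\Delta z_1$ is bounded and $S_1\ge0$. Suppose that a positive, nonincreasing, summable sequence $\{e_k\}_{k\ge2}$ satisfies, for every $k\ge2$:*

*(a) $\|\Delta z_k(x)\|^2$ does not depend on $x$ and is at most $e_k$;*

*(b) $\|\Delta z_k(x)-\Delta z_p(x)\|^2\le e_k-e_p$ for all $p>k$ and $x\in D$;*

*(c) $4\sum_{p>k}(\rho_k-e_k+e_p)_+\le S_k$.*

*Then (2.1) holds for suitable $t_k$ and $r_k$.*

*Proof.* Put $\eta_1=1$, and define $\eta_k\in(0,\eta_{k-1})$ by $\eta_{k-1}=\eta_k(1+e_k\eta_k^2)$. Since $\eta_k\ge\eta_{k-1}/(1+e_k)$, the limit $\eta_\infty$ is positive. Let $\Lambda=8/\eta_\infty^2$ and $r_k=\Lambda\eta_k$. For $k\ge2$ put

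$$s_k=\eta_k\sqrt{e_k},\qquad V_k=r_ks_k .$$

Then $r_{p-1}-r_p=s_pV_p$, the sequences $\{s_k\}$ and $\{V_k\}$ decrease, and for $2\le k<p$,

$$V_k^2\ge64e_k,\qquad V_k^2-V_p^2\ge64(e_k-e_p),\qquad \frac{s_p}{s_k}\le\sqrt{\frac{V_p}{V_k}}\le\frac12\Big(1+\frac{V_p}{V_k}\Big). \tag{2.2}$$

For $k\ge2$ let $t_k=(V_k^2-\|\Delta z_k(x)\|^2)^{1/2}$, which does not depend on $x$. The vector $(\Delta z_k(x),t_k)$ has norm $V_k$. Hence, for $2\le p\le k$,

$$\Gamma_{k,p}\le V_kV_p(1-s_p/s_k)\le0.$$

Now let $2\le k<p$. The vectors $\zeta=\Delta z_k(x)/V_k$ and $\zeta'=\Delta z_p(y)/V_p$ have norm at most $1/8$. By Lemma 2.2(i), the unit vectors $(\zeta,t_k/V_k)$ and $(\zeta',t_p/V_p)$ are at squared distance at most $2\|\zeta-\zeta'\|^2$. Together with (2.2), this gives

$$\Gamma_{k,p}\ge\frac{V_p}{V_k}\Big(\tfrac12V_k(V_k-V_p)-V_k^2\|\zeta-\zeta'\|^2\Big).$$

Since $V_k(\zeta-\zeta')=\Delta z_k(x)-\Delta z_p(y)-(V_k-V_p)\zeta'$, condition (b) yields

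$$V_k^2\|\zeta-\zeta'\|^2\le4\rho_k+4(e_k-e_p)+\tfrac14V_k(V_k-V_p).$$

Also $\frac14V_k(V_k-V_p)\ge\frac18(V_k^2-V_p^2)\ge8(e_k-e_p)$. Therefore

$$\Gamma_{k,p}\ge\frac{4V_p}{V_k}(e_k-e_p-\rho_k)\ge-4(\rho_k-e_k+e_p)_+ .$$

By (c), the second part of (2.1) holds for $k\ge2$.

Finally, $t_p\ge V_p/2$ for $p\ge2$, so

$$\Gamma_{1,p}\ge V_p\big(t_1/2-\sup\nolimits_D\|\Delta z_1\|-r_1s_2\big).$$

This is nonnegative for all $p$ once $t_1$ is large enough. □

The last lemma moves one configuration into another through a quarter turn. Interpolating a contraction in a doubled space is an idea of Alexander [1]. We add damping, and slow the motion near its end, in order to obtain condition (c).

**Lemma 2.5.** *Let $N\ge2$ be an integer and let $20/N\le\varepsilon\le\bar\varepsilon$. Suppose that $U,W:D\to E$ take values in mutually orthogonal subspaces, that each has constant norm at most $R$, and that $[W]\le[U]\le\bar d$. Then there are mappings $z_0=U,z_1,\dots,z_N=e^{-\varepsilon}W$ such that, for $1\le i,j\le N$:*

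*(i) $\|\Delta z_j(x)\|^2$ does not depend on $x$ and is at most $\mathcal E/4$;*

*(ii) $\|\Delta z_i(x)-\Delta z_j(x)\|^2\le\mathcal E|i-j|/N$;*

*(iii) $S_j\ge0$, and $2\rho_j^2\le\mathcal ES_j/N$ if $j<N$.*

*Here $\mathcal E=c_0(R^2+1/\varepsilon)/N^2$, where $c_0>0$ depends only on $\bar\varepsilon$ and $\bar d$.*

*Proof.* In this proof, $\lesssim$ hides constants depending only on $\bar\varepsilon$ and $\bar d$. For $t\in[0,1]$ let

$$\xi(t)=(\mu(t),\nu(t))=e^{-\varepsilon t}(\sin\varphi(t),\cos\varphi(t)),\qquad\varphi(t)=\tfrac\pi2(1-t)^2 .$$

Put $\xi_j=(\mu_j,\nu_j)=\xi(j/N)$ and $z_j=\mu_jU+\nu_jW$. The first two derivatives of $\xi$ are bounded, so

$$\|\Delta\xi_j\|\lesssim1/N,\qquad\|\Delta\xi_i-\Delta\xi_j\|\lesssim|i-j|/N^2.$$

Since $U$ and $W$ are orthogonal and have constant norms, this proves (i) and (ii).

The angle $\vartheta_j$ between $\xi_{j-1}$ and $\xi_j$ is at most $\min\{3\pi/8,\pi/N\}$. On $[0,3\pi/8]$ we have $\cos\vartheta\ge1-\vartheta^2/2\ge e^{-\vartheta^2}$. As $\varepsilon N\ge2\pi^2$, it follows that

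$$-\langle\xi_j,\Delta\xi_j\rangle=e^{-2\varepsilon j/N}\big(e^{\varepsilon/N}\cos\vartheta_j-1\big)\ge e^{-2\bar\varepsilon}\frac{\varepsilon}{2N}. \tag{2.3}$$

The function $\mu$ decreases, $|\mu'(t)|\lesssim1-t$, and $\mu(t)\ge e^{-\bar\varepsilon}(1-t)^2$. For $j<N$ we thus have $|\Delta\mu_j|\lesssim(1-j/N)/N$, and so

$$|\Delta\mu_j|^3\lesssim\mu_j/N^3. \tag{2.4}$$

Because $U$ has constant norm, $\langle U(x),U(y)-U(x)\rangle=-\frac12[U]^2$, and likewise for $W$. With $d=[U]^2-[W]^2\ge0$ we obtain

$$2S_j=\mu_j|\Delta\mu_j|\,d-\langle\xi_j,\Delta\xi_j\rangle[W]^2\ge0,\qquad \rho_j=|\Delta\mu_j|^2d+\|\Delta\xi_j\|^2[W]^2 .$$

For $j<N$, (2.3) and (2.4) now give

$$\rho_j^2\lesssim|\Delta\mu_j|^4d+N^{-4}[W]^2\lesssim\frac{S_j}{\varepsilon N^3},$$

which proves (iii). □

## 3. Main results

We begin with two estimates that hold for every CQ algorithm, consistent or not. We then construct problems showing that they lead to the exact speed limits.

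**Theorem 3.1.** *Let $\{w_k\}_{k\ge0}$ and $\{w_k'\}_{k\ge0}$ be orbits of a CQ operator (1.1). Put $v_k=w_k-w_{k-1}$ and $v_k'=w_k'-w_{k-1}'$. Then*

$$\sum_{k=1}^\infty\sqrt k\,\|v_k-v_k'\|^2<\infty. \tag{3.1}$$

*Moreover, $\{\|v_k\|^2\}$ is nonincreasing and summable. With $c=1+2/(2-a\|A\|^2)$,*

$$\frac1m\sum_{p=k+1}^{k+m}\|v_k-v_p\|^2\le c\big(\|v_k\|^2-\|v_{k+m+1}\|^2\big)\qquad(k,m\ge1). \tag{3.2}$$

*Proof.* **Step 1.** We establish the basic inequalities for one orbit.

Let $\phi=ah$, $\kappa=2-a\|A\|^2$ and $b_k=\langle\nabla\phi(w_k)-\nabla\phi(w_{k-1}),v_k\rangle\ge0$. Nonexpansiveness of $P_C$ and Lemma 2.1 give

$$\kappa b_k\le\|v_k\|^2-\|v_{k+1}\|^2. \tag{3.3}$$

The gradient inequalities at $w_{k-1}$ and $w_k$ give

$$\phi(y)\ge\phi(w_k)-b_k+\langle\nabla\phi(w_{k-1}),y-w_k\rangle.$$

For $y\in C$, Lemma 2.1 gives $\langle v_k+\nabla\phi(w_{k-1}),y-w_k\rangle\ge0$. Hence

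$$\phi(w_k)-\phi(y)\le\langle v_k,y-w_k\rangle+b_k\qquad(y\in C,\ k\ge1). \tag{3.4}$$

Taking $y=w_{k-1}$, we get

$$\|v_k\|^2-b_k\le\phi(w_{k-1})-\phi(w_k)\qquad(k\ge2). \tag{3.5}$$

Since $\phi\ge0$, (3.3) and (3.5) show that $\{\|v_k\|^2\}$ is nonincreasing and summable.

**Step 2.** We compare each orbit with the future of the other.

Define $b_k'$ in the same way for the second orbit. Put $E_k=\|v_k\|^2+\|v_k'\|^2$ and $d_k=w_k-w_k'$. Apply (3.4) to the first orbit with $y=w_{k+m}'$, and to the second with $y=w_{k+m}$. Adding and using (3.5), we find

$$\sum_{p=k+1}^{k+m}E_p\le-\langle v_k-v_k',d_k\rangle+\sum_{p=k+1}^{k+m}\big(\langle v_k,v_p'\rangle+\langle v_k',v_p\rangle\big)+\sum_{p=k}^{k+m}(b_p+b_p').$$

We have $-2\langle v_k-v_k',d_k\rangle\le\|d_{k-1}\|^2-\|d_k\|^2$. Expressing the other inner products through norms and using (3.3), we obtain

$$\sum_{p=k+1}^{k+m}\big(\|v_k-v_p'\|^2+\|v_k'-v_p\|^2\big)\le\|d_{k-1}\|^2-\|d_k\|^2+cm(E_k-E_{k+m+1}). \tag{3.6}$$

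When the two orbits coincide, this is (3.2).

**Step 3.** We prove (3.1).

Since $\|v_k-v_k'\|^2\le2\|v_k-v_p\|^2+2\|v_p-v_k'\|^2$, (3.2) and (3.6) imply

$$m\|v_k-v_k'\|^2\le2\big(\|d_{k-1}\|^2-\|d_k\|^2\big)+4cm\sum_{j=k}^{k+m}(E_j-E_{j+1}).$$

Take $m=m_k=\lceil\sqrt k\,\rceil$ and sum over $k$. A given $j$ occurs for at most $m_j+1$ values of $k$, each with $m_k\le m_j$. Moreover $m_j(m_j+1)\le6j$. Thus

$$\sum_k\sqrt k\,\|v_k-v_k'\|^2\le2\|d_0\|^2+24c\sum_jj(E_j-E_{j+1})\le2\|d_0\|^2+24c\sum_jE_j<\infty.\qquad\square$$

**Theorem 3.2.** *Consider a nonexpansive iteration in $H$ and a schedule with all gaps at least five. Let $\omega_n\ge1$ bound $\|u_{n-1}\|$ and $\|u_n\|$ on $D$, and put $\theta_n=\omega_n(1/\ell_n+1/\ell_{n+1})$. If*

$$\sum_{n=1}^\infty\frac{\theta_n^2}{\theta_n+1-L_n}<\infty, \tag{3.7}$$

*then the iteration is reproduced along $\{k_n\}$ in standard form on $H^4\times\mathbb R^3$. In particular, every nonexpansive iteration is so reproduced along some schedule.*

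*Proof.* **Step 1.** We choose the parameters.

Put

$$\varepsilon_n=\max\Big\{30\theta_n,\frac{1-L_n}4\Big\},\qquad q_n=\frac{1+L_n}2,\qquad\chi_n=\max\{1,q_ne^{2\varepsilon_n}\}.$$

By (3.7), $\theta_n\to0$, so $\{\varepsilon_n\}$ is bounded. Since $5\varepsilon_n\ge\theta_n+1-L_n$,

$$\sum_n\theta_n^2/\varepsilon_n<\infty. \tag{3.8}$$

If $\varepsilon_n=(1-L_n)/4$, then $\chi_n=1$. Otherwise $1-L_n<120\theta_n$, and $\log\chi_n\le60\theta_n$ is at most a fixed multiple of the $n$-th term of (3.7). Hence $\prod\chi_n<\infty$. Define

$$\lambda_m=\prod_{i>m}\chi_{\lceil i/2\rceil}\in[1,\infty)\qquad(m\ge0).$$

From now on, $n=\lceil m/2\rceil$ whenever $m\ge1$ is given.

**Step 2.** We place the successive configurations on spheres.

Let $Y_{2n}=u_n$ and $Y_{2n-1}=q_nu_{n-1}$, with $Y_0=u_0$. Since $L_n\le q_n^2$, we have $[Y_m]\le q_n[Y_{m-1}]$. For $m\ge1$, define $b_m:D\to H\times H\times\mathbb R$ by

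$$b_m=\Big(Y_m,\ \sqrt{\lambda_m^2-1}\;Y_m,\ \sqrt{R_m^2-\lambda_m^2\|Y_m\|^2}\Big),\qquad R_m^2=\lambda_0^2\omega_n^2\Big(1+\frac1{\varepsilon_n}\Big).$$

Choose $R_0>\sup_D\|(x,2\lambda_0x)\|$ and put $b_0(x)=\psi_{R_0}(x,2\lambda_0x)$.

Every $b_m$ has constant norm $R_m$ and satisfies $[b_m]\ge\lambda_m[Y_m]$. For $m=0$ this inequality follows from Lemma 2.2(ii). For $m\ge1$, Lemma 2.2(i) gives

$$e^{\varepsilon_n}[b_m]\le e^{2\varepsilon_n}\lambda_m[Y_m]\le\lambda_{m-1}[Y_{m-1}]\le[b_{m-1}]. \tag{3.9}$$

In particular, $[b_m]\le2R_0$ for all $m$.

Let $E=(H\times H\times\mathbb R)^2$. We regard $b_m$ as taking values in the first factor when $m$ is even, and in the second when $m$ is odd.

**Step 3.** We join these configurations.

Let $z_0(x)=(x,2\lambda_0x,R_0)$, in the first factor, and let $z_1=b_0$. Then $\Delta z_1$ is bounded, and $S_1\ge0$ by Lemmas 2.1 and 2.2(ii).

Divide the set $\{k\ge2:k_{n-1}<k\le k_n\}$ into consecutive blocks $I_{2n-1}$ and $I_{2n}$ whose lengths differ by at most one. Since $N_n\ge5$, we have $|I_m|\ge\max\{2,N_n/3\}$. Since $N_n\ge\ell_n\sqrt{k_n}$, we also have

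$$\varepsilon_n|I_m|\ge10\sqrt{k_n}\ge20.$$

By (3.9), Lemma 2.5 applies with $U=b_{m-1}$, $W=e^{\varepsilon_n}b_m$, $\varepsilon=\varepsilon_n$ and $N=|I_m|$. It defines $z_k$ for $k\in I_m$, leading from $b_{m-1}$ to $b_m$. In particular $z_{k_n}=b_{2n}$, whose first coordinate is $u_n$.

Let $\mathcal E_m$ be the number given by that lemma. For $n\ge2$,

$$k_n\mathcal E_m\le\frac{c_1}{\ell_n^2}\Big(\frac{\omega_{n-1}^2}{\varepsilon_{n-1}}+\frac{\omega_n^2}{\varepsilon_n}\Big),$$

where $c_1$ does not depend on $m$. Therefore (3.8) gives

$$\sum_mk_{\lceil m/2\rceil}\mathcal E_m<\infty. \tag{3.10}$$

**Step 4.** We verify the conditions of Lemma 2.4.

For $k\in I_m$, put $\delta_k=\mathcal E_m+\mathcal E_{m+1}$ if $k$ is the last element of $I_m$, and $\delta_k=\mathcal E_m/|I_m|$ otherwise. Let $e_k=\sum_{j\ge k}\delta_j$. By (3.10),

$$\sum_{k\ge2}e_k\le\sum_jj\delta_j\le3\sum_mk_{\lceil m/2\rceil}\mathcal E_m<\infty.$$

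Fix $k\in I_m$. Condition (a) holds because $e_k\ge\mathcal E_m$.

Condition (b) follows from Lemma 2.5(ii) when $p\in I_m$. When $p\in I_{m'}$ with $m'>m$, we have $e_k-e_p\ge\mathcal E_m+\mathcal E_{m'}$, and (b) follows from Lemma 2.5(i).

For (c), note that $\rho_k\le\mathcal E_m$, so the terms with $p\notin I_m$ vanish. If $k$ is the last element of $I_m$, then (c) reduces to $S_k\ge0$. Otherwise Lemma 2.5(iii) gives

$$\sum_{p>k}(\rho_k-e_k+e_p)_+\le\sum_{i\ge1}(\rho_k-i\delta_k)_+\le\frac{\rho_k^2}{2\delta_k}\le\frac{S_k}4 .$$

**Step 5.** We conclude.

Lemmas 2.4 and 2.3 provide $K$. The mapping $Jx=(z_0(x),0)\in E\times\mathbb R$ is continuous and affine, and the first coordinate of $G_K^{k_n}Jx$ is $u_n(x)$.

For the last assertion, choose the $\ell_n$ so large that $\sum\theta_n<\infty$. □

We can now prove the main theorem.

**Theorem 3.3.** *For a schedule with all gaps at least five, the following are equivalent.*

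*(i) $\displaystyle\sum_{n=1}^\infty\frac1{\sqrt{k_n}-\sqrt{k_{n-1}}}<\infty$.*

*(ii) Every bounded nonexpansive iteration in every Hilbert space $H$ is reproduced along $\{k_n\}$ in standard form on $H^4\times\mathbb R^3$.*

*(iii) Some CQ operator reproduces along $\{k_n\}$ the iteration $T_n=-I$ on $\mathbb R$ with $D=\{-1,1\}$.*

*Proof.* (i) ⇒ (ii). Take $\omega_n$ constant in Theorem 3.2. The sum (3.7) is at most $\sum\theta_n<\infty$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Let $\{w_k\}$ and $\{w_k'\}$ be the orbits of $J(1)$ and $J(-1)$. Then $\Pi(w_{k_n}-w_{k_n}')=2(-1)^n$. Since $\sum_{k_{n-1}<k\le k_n}k^{-1/2}\le2\ell_n$, the Cauchy–Schwarz inequality gives

$$\frac8{\ell_n}\le\|\Pi\|^2\sum_{k_{n-1}<k\le k_n}\sqrt k\,\|v_k-v_k'\|^2. \tag{3.11}$$

Sum over $n$ and use (3.1). □

Uniformly contractive iterations obey a different law. They include every bounded sequence, since the $T_n$ may be constant mappings.

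**Theorem 3.4.** *For a schedule with all gaps at least five, the following are equivalent.*

*(i) $\sum1/\ell_n^2<\infty$.*

*(ii) Every bounded nonexpansive iteration with $\sup_nL_n<1$, in every Hilbert space $H$, is reproduced along $\{k_n\}$ in standard form on $H^4\times\mathbb R^3$.*

*(iii) Some CQ orbit $\{w_k\}$ and some bounded linear functional $\Pi$ satisfy $\Pi w_{k_n}=(-1)^n$ for all $n$.*

*Proof.* (i) ⇒ (ii) follows from Theorem 3.2 with $\omega_n$ constant.

For (ii) ⇒ (iii), take $\Omega=\mathbb R$, $D=\{1\}$ and $T_n\equiv(-1)^n$.

(iii) ⇒ (i). By (3.2) and convexity,

$$\Big\|v_k-\frac{w_{k+m}-w_k}m\Big\|^2\le c\big(\|v_k\|^2-\|v_{k+m+1}\|^2\big).$$

For $n\ge2$, use this at $k=k_{n-1}$, once with $m=N_n$ and once with $m=N_n+N_{n+1}$. The functional $\Pi$ takes the values $\pm2/N_n$ and $0$ on the two difference quotients. Hence

$$\frac{k_{n-1}}{N_n^2}\le c\|\Pi\|^2\sum_{j=k_{n-1}}^{k_{n+1}}j\big(\|v_j\|^2-\|v_{j+1}\|^2\big).$$

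Each $j$ occurs for at most three values of $n$, and $\sum\|v_j\|^2<\infty$. Therefore $\sum k_{n-1}/N_n^2<\infty$.

If $k_n\le4k_{n-1}$, then $1/\ell_n^2\le9k_{n-1}/N_n^2$. For the remaining $n$ we have $1/\ell_n^2\le4/k_n$, and these $k_n$ grow at least geometrically. This proves (i). □

**Remark 3.1.** The CQ orbits of a consistent SFP converge weakly [15]. So the problems in Theorems 3.3(iii) and 3.4(iii) are necessarily inconsistent, and consistency cannot be added to statement (ii) of either theorem.

**Theorem 3.5.** *Let $T$ be a contraction of a set $\Omega\subset H$ into itself, and let $D\subset\Omega$ be nonempty and bounded. Then there is a reproduction in standard form on $X=H^3\times\mathbb R^4$ such that*

$$\Pi G_K^nJx=T^nx\quad(x\in D,\ n\ge0)\qquad\text{and}\qquad K\cap(X\times\{0\})\ne\emptyset .$$

*Proof.* Let $q\in(0,1)$ be a Lipschitz constant of $T$. All orbits have a common limit in $H$. After a translation, which can be absorbed into $K$ and $J$, this limit is $0$. Thus $\|T^kx\|\le\omega q^k$ on $D$ for some $\omega>0$.

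**Step 1.** We construct mappings $z_k$ with $S_k\ge0$.

Let $\hat u_0(x)=(x,0)$, and for $k\ge1$ let

$$\hat u_k(x)=\big(T^kx,\ (2\omega^2q^{2k}-\|T^kx\|^2)^{1/2}\big).$$

For $k\ge1$ this mapping has constant norm, and $[\hat u_k]^2\le2q^{2k}\|x-y\|^2$ by Lemma 2.2(i).

Let $\lambda=2\sqrt{q/(1-q)}$, choose $R>2\lambda\sup_D\|x\|$, and put $b(x)=\psi_R(2\lambda x)$. Then $[b]\ge\lambda\|x-y\|$. In $(H\times\mathbb R)^3$ define

$$z_0(x)=\big(\hat u_0(x),\hat u_0(x),(2\lambda x,R)\big),\qquad z_k=\big(\hat u_k,(-1)^k\hat u_k,q^kb\big)\quad(k\ge1).$$

The pairs formed by the first two components lie in orthogonal subspaces at consecutive times. The third component of $z_{k-1}(x)$ equals $\tau b(x)$ for some $\tau\ge q^{k-1}$. Hence

$$S_k\ge-[\hat u_k]^2+\tfrac12q^k(q^{k-1}-q^k)[b]^2\ge0 .$$

Also $\|\Delta z_k\|\le c_2q^k$ on $D$ for some constant $c_2$.

**Step 2.** We choose $t_k$ and $r_k$.

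Fix $\sigma>0$ with $(1+4\sigma^2)q<1$. Put $\sigma_k=\sigma(1+1/k)$ and $\bar\sigma_p=(\sigma_{p-1}+\sigma_p)/2$. Define $\eta_1=1$ and $\eta_{p-1}=\eta_p(1+\sigma_p\bar\sigma_p)$. Then $\eta_k\to0$ geometrically, and $kq^k/\eta_k$ is bounded. For $r_k=\Lambda\eta_k$ and $t_k=\Lambda\sigma_k\eta_k$,

$$t_kt_p-r_k(r_{p-1}-r_p)=\Lambda^2\eta_k\eta_p\sigma_p(\sigma_k-\bar\sigma_p).$$

This number is positive for $k<p$ and negative for $k\ge p$. Its absolute value is at least $\Lambda^2\sigma^2\eta_k\eta_p/(2kp)$. For large $\Lambda$ this exceeds $c_2^2q^{k+p}$ for all $k$ and $p$. So (2.1) holds, and Lemma 2.3 gives the reproduction with $J=w_0$.

Finally, $z_k(x)\to0$, $\sum t_k<\infty$ and $r_k\to0$. The points $(w_k(x),r_k)\in K$ therefore converge to a point of $K\cap(X\times\{0\})$. □

## 4. Applications

### 4.1. The general split variational inequality problem

The operator $G_K$ equals $I-\nabla h_K$, where $h_K(w)=\frac12\|(I-P_K)\iota w\|^2$. The next corollary therefore recovers, in a larger space, the gradient interpretation sought in [12].

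**Corollary 4.1.** *Consider Algorithm 1 with $\Phi\ne\emptyset$, as an iteration in $H_1\times H_1$ started in a nonempty bounded set $D\subset C\times C$.*

*(i) For every $p>4$, it is reproduced in standard form on $H_1^8\times\mathbb R^3$ along $k_n=5\lfloor n^p\rfloor$.*

*(ii) If $\inf_nn^s\alpha_n\beta_n>0$ for some $s\in[0,1]$, the same holds for every $p>3+s$.*

*(iii) If $\alpha_n$ and $\beta_n$ are constant, it is reproduced in standard form along $k_n=n$ by a consistent SFP.*

*Proof.* Let $\bar a<1$ be a common contraction constant of $f$ and $g$. The mapping $F(x,y)=(f(y),g(x))$ is an $\bar a$-contraction of $H_1\times H_1$. The mapping $T$ is nonexpansive and fixes every point of $\Phi$; see [12, Lemma 2.5 and the proof of (3.17)]. One step of Algorithm 1 is

$$T_n=(1-\alpha_n)I+\alpha_nP_{C\times C}\big(\beta_nF+(1-\beta_n)(T\times T)\big),$$

which has Lipschitz constant $L_n=1-(1-\bar a)\alpha_n\beta_n$.

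Fix $z\in\Phi\times\Phi$. Each $T_n$ preserves the intersection of $C\times C$ with any closed ball about $z$ of radius at least $\|Fz-z\|/(1-\bar a)$. So the iteration is bounded.

Since $\ell_n\asymp n^{p/2-1}$, Theorem 3.3 gives (i). In case (ii), the terms of (3.7) are $O(n^{2-p+s})$, so Theorem 3.2 applies. Theorem 3.5 gives (iii). □

The exponent $4$ is optimal for the class of all bounded nonexpansive iterations. We do not claim that the exponents in Corollary 4.1 are optimal for Algorithm 1 alone.

### 4.2. The split feasibility problem and the minimization problem

A CQ operator is averaged, and this gives the classical estimate $\sum\|v_k-v_k'\|^2<\infty$; see [3]. Theorem 3.1 gains the weight $\sqrt k$ without assuming that $h$ attains its infimum on $C$. This weight is best possible, even in finite dimension.

**Corollary 4.2.** *Let $\gamma_k>0$ and $\gamma_k/\sqrt k\to\infty$. There are a closed convex set $K\subset\mathbb R^8$ and two orbits of $G_K$ in $\mathbb R^7$ such that*

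$$\sum_k\gamma_k\|v_k-v_k'\|^2=\infty .$$

*Moreover, the bounded sequence $\{w_k-w_k'\}$ does not converge.*

*Proof.* We choose integers $\ell_n$ and put $k_n=(\ell_1+\dots+\ell_n)^2$. Let $\ell_{2i}=2^{i+1}$, and let $\ell_{2i-1}\ge2^{i+1}$ be so large that $\gamma_k\ge2^i\sqrt k$ for all $k>k_{2i-1}$.

By Theorem 3.3, the iteration $T_n=-I$ with $D=\{-1,1\}$ is reproduced in standard form on $\mathbb R^7$. By (3.11), the indices $k_{2i-1}<k\le k_{2i}$ contribute at least $4$ to the series, for every $i$.

The sequence $\{w_k-w_k'\}$ is bounded because $G_K$ is nonexpansive. Its first coordinate at time $k_n$ is $2(-1)^n$. □

Convergence of differences of orbits in the absence of fixed points was studied by Bauschke, Dao and Moursi [4]. Corollary 4.2 shows that it can fail for alternating projections between a hyperplane and a convex set in a Euclidean space.

## 5. Examples

The first example shows why a larger space is needed. The second evaluates the criteria for explicit schedules.

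**Example 5.1.** Let $H_1=H_2=C=Q=\mathbb R^2$, $A=B=I$, $A_C=0$ and

$$A_Q(x^1,x^2)=(x^1-x^2,\ x^1+x^2).$$

Then $\langle A_Qx,x\rangle=\frac12\|A_Qx\|^2$, so $A_Q$ is $\frac12$-inverse strongly monotone, and $\Phi=\{0\}$. The operator $M=\lambda_QA_Q$ has a nonsymmetric matrix. It is therefore not the gradient of any function, and the identity in [12, Remark 4.2] fails here.

Nevertheless, take $\alpha_n=\frac12$ and $\beta_n=1/(n+1)$, and fix any contractions $f,g$ and any bounded set of starting pairs. Corollary 4.1 gives one convex function $h_K$ on $\mathbb R^{19}$ with the following property. For each starting pair, the gradient method with unit step, started at $J(x_1,y_1)$, has $(x_{n+1},y_{n+1})$ as its first four coordinates at step $5n^5$.

**Example 5.2.** Let $k_n=5\lfloor n^p\log^s(n+2)\rfloor$ with $p>1$ and $s\ge0$. Then $\ell_n\asymp n^{p/2-1}\log^{s/2}(n+2)$, and Theorems 3.3 and 3.4 give the following thresholds.

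| Class of iterations | All members can be reproduced exactly when |
|---|---|
| bounded and nonexpansive | $p>4$, or $p=4$ and $s>2$ |
| bounded, with $\sup_nL_n<1$ | $p>3$, or $p=3$ and $s>1$ |

For instance, one coordinate of a CQ orbit can take the values $(-1)^n$ at the times $5n^4$. No coordinate of the difference of two orbits of the same CQ operator can do so, in any Hilbert space.
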